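# Multichannel Box-car Deconvolution with Long Range Dependence and without Periodicity: Minimax Rates and Critical Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a non-periodic function on an interval of length $L$ from $M$ box-car averages, each observed in fractional Gaussian noise with its own Hurst parameter. The loss is $L^p$, $1\le p<\infty$, over Besov balls with integrability at least $p$. For almost all widths, and for all rationally independent algebraic widths, we determine the minimax exponent at every $L$ except at most $M-1$ explicit critical lengths. The least noisy channel never enters the exponent. We also find the minimax risk, up to constants, at the smallest critical length for an uncountable family of widths. There the noisiest channel sets the rate, and the degree of ill-posedness is given by the growth of a fractal tree. For three Tribonacci widths it is the transcendental number $1.2733\ldots$, and every number in $(1,3/2)$ occurs for some system of box-cars.

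## 1. Introduction

We consider the estimation of a function $f$ on $T=[0,L]$ from $M\ge2$ noisy moving averages,

$$dY_\ell(t)=K_\ell f(t)\,dt+\frac{\sigma_\ell}{n^{\alpha_\ell/2}}\,dB_{H_\ell}(t),\qquad t\in T_\ell=[0,L-c_\ell],\quad \ell=1,\dots,M, \tag{1}$$

where

$$K_\ell f(t)=\frac1{c_\ell}\int_t^{t+c_\ell}f(x)\,dx .$$

The widths $c_\ell\in(0,L)$ and the constants $\sigma_\ell>0$ are known. The $B_{H_\ell}$ are independent fractional Brownian motions with known Hurst parameters $H_\ell=1-\alpha_\ell/2$. We number the channels from the weakest to the strongest long-range dependence (LRD):

$$1\ge\alpha_1\ge\alpha_2\ge\dots\ge\alpha_M>0 .$$

Each channel records all of its averages that fit inside $T$. No periodicity or boundary condition is imposed on $f$. This is the situation of several LIDAR devices with different pulse lengths that scan a finite range, or of several exposures of a moving scene that extends beyond the frame.

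The statistical theory of this problem has been developed for periodic $f$. Put

$$\tau(\alpha,\nu)=\frac{\alpha}{2s+2\nu+\alpha}.$$

For smoothness $s$, dependence parameter $\alpha$ and degree of ill-posedness (DIP) $\nu$, the standard rate is $n^{-s\tau(\alpha,\nu)}$ [24, 25]. One periodic box-car of badly approximable width has DIP $3/2$ [17]. With $M$ box-cars, De Canditiis and Pensky [7] bounded the DIP by $1+1/(2M)$. Kulik, Sapatinas and Wishart [18] allowed different Hurst parameters and obtained, up to a logarithm, the upper bound

$$n^{-s\alpha_M/(2s+2+1/M+\alpha_1)}. \tag{2}$$

For box-cars, periodicity supplies information that the data do not contain. Without it a single channel is useless, since it annihilates every function with period $c_\ell$ and mean zero. We determine how long $T$ must be, which channels matter, and how ill-posed the problem is.

A subtractive algorithm applied to the first $k$ widths produces a *critical length* $L_k$, with $c_1+c_2=L_2\ge L_3\ge\dots\ge L_M$. If $L<L_M$, consistent estimation is impossible. Up to a factor $n^{o(1)}$, the minimax rate for typical widths is

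$$n^{-s\tau(\alpha_k,1)}\ \text{ if } L_k<L<L_{k-1},\ k\ge3,\qquad n^{-s\max\{\tau(\alpha_2,3/2),\ \tau((\alpha_2+\alpha_3)/2,\,1)\}}\ \text{ if } L>L_2 .$$

At a critical length, exponents of a different kind appear. Let $M\ge3$, and let $\beta_M$ and $\lambda_M$ be the positive roots of

$$\beta^M=\beta^{M-1}+\dots+\beta+1,\qquad \lambda^{M+1}=2\lambda+1. \tag{3}$$

For the widths $\beta_M^{-1}+\dots+\beta_M^{-\ell}$, $\ell=1,\dots,M$, and $L=L_M$, the minimax risk is of exact order

$$n^{-s\tau(\alpha_M,\nu_M)},\qquad \nu_M=1+\frac{\log\lambda_M}{2\log\beta_M}. \tag{4}$$

### 1.1. A replacement for Fourier inversion

The Fourier basis does not diagonalise (1). Instead we use the identity $c_\ell(K_\ell f)'(t)=f(t+c_\ell)-f(t)$. It shows that the data are noisy increments of $f$ along the edges of a graph that joins $t$ to $t+c_\ell$. At resolution $h$, an edge from channel $\ell$ acts as a conductor of conductance $(nh)^{\alpha_\ell}$. Flows in this network give estimators, and potentials give lower bounds, as in the Thomson and Dirichlet principles [11]. In the setting of (4), reaching resolution $\beta_M^{-j}$ requires crossing a tree of diameter about $\lambda_M^j$.

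### 1.2. Related works

Casey and Walnut [6] advocated the use of several box-cars. Noiseless uniqueness on an interval of length $c_1+c_2$, for two incommensurable widths, goes back to Fine and Wilf [12]. It is the one-dimensional case of the local three squares theorem; see Gröchenig, Heil and Walnut [15]. Discrete box filters of several sizes are studied in [13].

Besides [7, 17, 18], statistical results cover a growing number of channels [4, 20] and random designs [3]. On the whole line, a single box-car can be inverted by summing increments out to infinity under a support or tail condition [2, 16]. That option is not available in (1), for which we know of no earlier minimax rates.

The graph and its reduction by the *fully subtractive algorithm* are known from circle percolation [19], from words with several periods [23], and from discrete planes [5, 9, 10]. Lemma 1 is a version of those results, and its sets $P_j$ are the patterns of [5, 10]. We include a proof for completeness. For $M=3$, the widths in Theorem 2 lie in a version of the Rauzy gasket [1]. Tree-like orbits of this kind are familiar from systems of isometries [14], and $\lambda_3$ is known in geometric group theory as the growth rate of the inverse Tribonacci automorphism.

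### 1.3. Structure of the paper

Section 2 introduces the function classes and the algorithm. The estimators are built in Section 3, and the minimax results are stated in Section 4. Section 5 gives numerical examples and Section 6 concludes. The statistical proofs are in Section 7 and the combinatorial ones are in Appendix A.

## 2. Preliminaries

### 2.1. Besov balls and the minimax risk

Fix $s>0$, $1\le p<\infty$, $p\le\pi_0\le\infty$, $1\le r\le\infty$ and an integer $q>s$. Let $\mathcal F$ be a ball of positive radius about zero in $\mathcal B^s_{\pi_0,r}(T)$. The norm is

$$\|f\|_{\pi_0}+\big\|t^{-s}\omega_q(f,t)_{\pi_0}\big\|_{L^r(dt/t)},$$

where $\omega_q$ is the modulus of smoothness of order $q$ on $T$. The minimax risk is

$$R_n=\inf_{\widehat f}\sup_{f\in\mathcal F}\big(\mathbb E\|\widehat f-f\|_{L^p(T)}^p\big)^{1/p}.$$

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the model and on $\mathcal F$. They do not depend on $n$, on the bandwidth $h$, or on the step $j$ of the algorithm below.

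### 2.2. Orbits and the subtractive algorithm

For positive widths $c=(c_1,\dots,c_k)$, let $G(L,c)$ be the graph on $[0,L]$ in which an edge *of type $\ell$* joins $x$ and $x+c_\ell$ whenever both lie in $[0,L]$. Its connected components are called *orbits*.

Let $k\ge2$ and $c^{(0)}=c$. At step $j$, let $\theta_j$ be the smallest coordinate of $c^{(j)}$, and call its index $\iota_j$ the *pivot*. Obtain $c^{(j+1)}$ by subtracting $\theta_j$ from every other coordinate. We consider only widths for which the pivot is always unique, as it is for rationally independent widths. The sequence $\theta_j$ is non-increasing. It is summable, because step $j$ lowers the sum of the coordinates by $(k-1)\theta_j$. Define

$$S_j=\sum_{i<j}\theta_i,\qquad P_j=\{0,\theta_0\}+\dots+\{0,\theta_{j-1}\},\qquad L(c)=\sup_{j\ge0}\,(S_j+2\theta_j),$$

with $P_0=\{0\}$.

**Lemma 1.**

1. *If $L\ge S_j$, then $O\mapsto O+P_j$ maps the orbits of the reduced graph $G(L-S_j,c^{(j)})$ injectively to orbits of $G(L,c)$.*
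2. *The orbit $P_j$ of $G(S_j,c)$ is a tree, and its points are at least $\theta_j$ apart.*
3. *If $L<L(c)$, then $G(L,c)$ has a finite orbit. If $L\ge L(c)$, then $[0,L]=P_j+[0,L-S_j]$ for every $j$, and all orbits are infinite.*

The critical lengths are $L_k=L(c_1,\dots,c_k)$ for $2\le k\le M$. By part 3 they are non-increasing in $k$. For $k=2$ the algorithm is Euclid's, and $L_2=c_1+c_2$.

A *walk* is a finite sequence of steps $\pm c_\ell$. We write $|W|$ for the number of steps, $W^{-1}$ for the walk retraced backwards, and juxtaposition for concatenation. Let $Q_0$ be empty and let $W_{0,\ell}$ be the single step $+c_\ell$. Put

$$Q_{j+1}=W_{j,\iota_j},\qquad W_{j+1,\iota_j}=W_{j,\iota_j}\,Q_j^{-1}\,W_{j,\iota_j},\qquad W_{j+1,\ell}=W_{j,\ell}\quad(\ell\ne\iota_j), \tag{5}$$

and $D_j=\max_\ell|W_{j,\ell}|$.

**Lemma 2.** *Started at $0$, the walks $Q_j$ and $W_{j,\ell}$ end at $S_j$ and $S_j+c^{(j)}_\ell$ respectively, and each stays between $0$ and its endpoint. Moreover $S_j+c^{(j)}_\ell\le\max\{c_\ell,L(c)\}$.*

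In particular, the walk $W_{j,\ell}Q_j^{-1}$ joins the two ends of any type-$\ell$ edge of the reduced graph without leaving $[0,L]$.

**Definition 1.** The widths $c_1,\dots,c_M$ are *Diophantine* if they are rationally independent and

$$\inf_{m\ge1}\ m^{1+\epsilon}\prod_{i=1}^d\|m\gamma_i/\gamma_0\|>0 \tag{6}$$

for all $\epsilon>0$, $d\in\{1,2\}$ and rationally independent $\gamma_0,\dots,\gamma_d\in\mathbb Zc_1+\dots+\mathbb Zc_M$. Here $\|x\|$ is the distance from $x$ to $\mathbb Z$.

Almost all widths are Diophantine, by the Borel–Cantelli lemma. So are all rationally independent algebraic widths. Indeed, Schmidt [22] proved that $m^{1+\epsilon}\|m\xi_1\|\cdots\|m\xi_d\|<1$ has finitely many solutions when $1,\xi_1,\dots,\xi_d$ are real, algebraic and rationally independent.

**Definition 2.** A sequence in $\{1,\dots,M\}$ is *well mixed* if consecutive terms differ and, for some $g$, every $g$ consecutive terms include all $M$ indices. The widths are *well mixed* if their pivot sequence is.

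**Lemma 3.** *Every well-mixed sequence is the pivot sequence of some widths. For well-mixed widths the following hold.*

1. *Each coordinate of $c^{(j)}$ is $\asymp\theta_j\asymp\theta_{j+1}$, and $c_\ell^{(j)}=\sum_{i\ge j}\theta_i\mathbf 1\{\iota_i\ne\ell\}$.*
2. *We have $L_M=\sum_j\theta_j=(c_1+\dots+c_M)/(M-1)$, $\ 2\theta_j\le L_M-S_j\lesssim\theta_j$, and $|P_j|\gtrsim1/\theta_j$.*
3. *We have $D_j\le D_{j+1}\le3D_j$ and $D_{j+g}\ge2D_j$. For $j\ge1$ and all $\ell$, $|Q_j|\asymp|W_{j,\ell}|\asymp D_j$.*
4. *The tree $P_j$ has diameter $\lesssim D_j$. For large $j$, its path from $0$ to $S_j$ has $\gtrsim D_j$ edges of each type.*

## 3. Construction of the estimators

Fix a smooth $\varphi\ge0$ supported in $[-1,1]$, with $\int\varphi=1$ and $\varphi(0)>0$. For a bandwidth $h\in[1/n,1]$ put

$$\varphi_{h,y}(x)=\frac1h\varphi\Big(\frac{x-y}h\Big),\qquad b_y=\int f\varphi_{h,y},\qquad w_\ell=(nh)^{\alpha_\ell}.$$

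Thus $w_1\ge\dots\ge w_M$. We also write

$$\nabla_\gamma U=U(\cdot-\gamma)-U,\qquad \|U\|_{(h)}^2=\|U\|_2^2+h^2\|U'\|_2^2 .$$

*Increments.* For smooth $U$ supported in $T_\ell$, integration by parts shows that

$$\widehat\Delta_\ell(U)=-c_\ell\int U'\,dY_\ell\quad\text{has mean}\quad\int U(t)\{f(t+c_\ell)-f(t)\}\,dt=\int f\,\nabla_{c_\ell}U .$$

*Local averages.* An *$h$-net* is a set $\mathcal N\subset[h,L-h]$ that meets every subinterval of $T$ of length $C_1h$, for a constant $C_1\ge1$. Fix $y_0\in\mathcal N$. For $y\in\mathcal N$, any representation $\varphi_{h,y}-\varphi_{h,y_0}=\sum_\ell\nabla_{c_\ell}U_\ell$, with $U_\ell$ smooth and supported in $T_\ell$, gives an unbiased Gaussian estimator

$$\widehat d_y=\sum_\ell\widehat\Delta_\ell(U_\ell)\quad\text{of}\quad b_y-b_{y_0}.$$

Explicit nets and representations are given in Sections 7.3 and 7.4.

*Estimator.* Divide $T$ into equal cells whose length is between $(2q+1)C_1h$ and twice that. In each cell choose $q$ points of $\mathcal N$ at distance at least $h$ from each other and from the ends of the cell. On that cell, let $\widehat f_0$ be the polynomial of degree less than $q$ with $\int\widehat f_0\varphi_{h,y}=\widehat d_y$ at the chosen points. To restore the additive constant, put $\mu(f)=|T_1|^{-1}\int_{T_1}K_1f$ and

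$$\widehat f_n=\widehat f_0-\mu(\widehat f_0)+|T_1|^{-1}\int_{T_1}dY_1. \tag{7}$$

## 4. Minimax results

We begin with non-critical lengths. Let $\ell_*=\min\{k\ge2:L>L_k\}$, with $\ell_*=\infty$ if there is no such $k$.

**Theorem 1.** *Consider model (1) with Diophantine widths and $L\notin\{L_2,\dots,L_M\}$. If $\ell_*=\infty$, then $\liminf_nR_n>0$. Otherwise $R_n=n^{-s\tau_*+o(1)}$, where*

$$\tau_*=\begin{cases}\tau(\alpha_{\ell_*},1),&\ell_*\ge3,\\[2pt] \max\big\{\tau(\alpha_2,\tfrac32),\ \tau(\tfrac{\alpha_2+\alpha_3}2,1)\big\},&\ell_*=2,\ M\ge3,\\[2pt] \tau(\alpha_2,\tfrac32),&\ell_*=M=2.\end{cases}$$

*The rate is attained by (7) with $h=n^{-\tau_*}$.*

We turn to the smallest critical length. No Diophantine condition is needed here.

**Theorem 2.** *Consider model (1) with $M\ge3$ well-mixed widths and $L=L_M$. Let*

$$j_n=\min\{j:\ n^{\alpha_M}\theta_j^{\,2s+2+\alpha_M}\le D_j\}.$$

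*Then $R_n\asymp\theta_{j_n}^{\,s}$ as $n\to\infty$. The rate is attained by (7) with $h=\theta_{j_n}/2$.*

**Theorem 3.**

1. *Let $M\ge3$, let the widths be $\beta_M^{-1}+\dots+\beta_M^{-\ell}$, $\ell=1,\dots,M$, in any order, and let $L=1/(\beta_M-1)$. Then $R_n\asymp n^{-s\tau(\alpha_M,\nu_M)}$, with $\nu_M$ given by (3) and (4). The number $\nu_3$ is transcendental.*
2. *For every $\nu\in(1,3/2)$ there are $M$, widths $c_1,\dots,c_M$ and a length $L$ such that $R_n=n^{-s\tau(\alpha_M,\nu)+o(1)}$ for all Hurst parameters and all $s,p,\pi_0,r$ as in Section 2.1.*

**Remark 1.** The parameter $\alpha_1$ appears in none of these rates. When $L>c_1+c_2$, the first channel plays the role of periodicity, and the rate is set by the second and third channels. The third improves the exponent exactly when $\alpha_3>\alpha_2(2s+1)/(2s+3)$. Further channels never improve it.

**Remark 2.** The upper bound in Theorem 1 holds for every $L>L_M$, and Step 1 of its lower bound always gives $R_n\gtrsim n^{-s\tau(\alpha_2,1)}$. So for $M\ge3$ Diophantine widths and equal Hurst parameters, the DIP is $1$ for all $L>L_M$. For arbitrary Hurst parameters and $M\ge3$ we have $\tau_*\ge\tau(\alpha_M,1)$. This is polynomially faster than (2), although periodicity is not assumed.

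**Remark 3.** In Theorem 2, $\sum_\ell|T_\ell|=L$ by Lemma 3. The records together are exactly as long as the unknown signal. The lower bound uses perturbations that are invisible to every channel except the noisiest.

## 5. Numerical examples

For $c=(1,\sqrt2,\sqrt3)$, the supremum defining $L_3$ is attained at $j=5$. This gives $L_3=6-4\sqrt2+\sqrt3\approx2.075$, while $L_2\approx2.414$. With $s=1$ and $\alpha_2=0.8$, Theorem 1 yields the following exponents $s\tau_*$.

| | $\sqrt3<L<L_3$ | $L_3<L<L_2$ | $L>L_2$ |
|---|---|---|---|
| $\alpha_3=0.2$ | inconsistent | $1/21$ | $4/29$ |
| $\alpha_3=0.6$ | inconsistent | $3/23$ | $7/47$ |

For the Tribonacci widths $c\approx(0.5437,\,0.8393,\,1)$ we have $\beta_3\approx1.8393$, $\lambda_3\approx1.3953$ and $L_3\approx1.1915$. These widths are algebraic and rationally independent, so all three theorems apply. With equal Hurst parameters, consistent estimation is impossible for $L<L_3$, the DIP is $\nu_3\approx1.2733$ at $L=L_3$, and the DIP is $1$ for $L>L_3$. For four channels, $\nu_4\approx1.194$.

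## 6. Conclusion

Without periodicity, the rate in multichannel box-car deconvolution depends on the length of the interval. That length selects the decisive channels through the subtractive algorithm. At a critical length, the DIP can take any value between $1$ and $3/2$.

We have not treated the case $\pi_0<p$, adaptation to $s$, or critical lengths outside Theorem 2. The factor $n^{o(1)}$ in Theorem 1 also remains to be identified.

## 7. Proofs

### 7.1. Stochastic analysis of the estimators

For $H=1-\alpha/2$ and smooth compactly supported $u$ with Fourier transform $\widetilde u$, we have [21]

$$\operatorname{Var}\int u\,dB_H=C_H\int|\widetilde u(\xi)|^2|\xi|^{\alpha-1}\,d\xi. \tag{8}$$

Since $|\xi|^a\le h^{-a}(1+h^2\xi^2)$ for $0\le a\le2$, taking $a=1+\alpha_\ell$ gives

$$\operatorname{Var}\widehat\Delta_\ell(U)\lesssim\frac{\|U\|_{(h)}^2}{h\,w_\ell}. \tag{9}$$

Now suppose that the drift of channel $\ell$ is changed by the restriction to $T_\ell$ of a smooth compactly supported $v$. By the Cameron–Martin theorem, the Kullback–Leibler divergence is

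$$\mathrm{KL}_\ell=\frac{n^{\alpha_\ell}}{2\sigma_\ell^2}\sup_u\frac{(\int uv)^2}{\operatorname{Var}\int u\,dB_{H_\ell}},$$

where $u$ ranges over smooth functions supported in $T_\ell$. By (8) and the Cauchy–Schwarz inequality,

$$\mathrm{KL}_\ell\lesssim n^{\alpha_\ell}\int|\widetilde v(\xi)|^2|\xi|^{1-\alpha_\ell}\,d\xi\lesssim h^{-1}w_\ell\|v\|_{(h)}^2. \tag{10}$$

**Lemma 4.** *Uniformly over $f\in\mathcal F$, the estimator (7) satisfies*

$$\big(\mathbb E\|\widehat f_n-f\|_p^p\big)^{1/p}\lesssim h^s+\sup_{y\in\mathcal N}(\operatorname{Var}\widehat d_y)^{1/2}+n^{-\alpha_1/2}.$$

*Proof.* The map $\Pi\mapsto(y\mapsto\int\Pi\varphi_{h,y})$ is a bijection on polynomials of degree less than $q$. By Lagrange interpolation and scaling, the polynomial on a cell is therefore well defined, and it is bounded there by a constant times the largest absolute value of its $q$ data.

Put $f_0=f-b_{y_0}$. Then $\mathbb E\widehat f_0$ is obtained from $f_0$ by a linear operator that reproduces these polynomials and is uniformly bounded on $L^p$ of each cell. The best piecewise polynomial approximation on the cells has $L^p$ error $\lesssim\omega_q(f,h)_p$ [8, Chapters 6–7]. Since $\pi_0\ge p$, we get $\|\mathbb E\widehat f_0-f_0\|_p\lesssim h^s$. The random part of $\widehat f_0$ is Gaussian, with pointwise variance $\lesssim\sup_y\operatorname{Var}\widehat d_y$.

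Finally, $\mu$ is bounded on $L^p$ and $\mu(1)=1$. Hence $\widehat f_n-f$ equals $(\widehat f_0-f_0)-\mu(\widehat f_0-f_0)$ plus a centred Gaussian constant of variance $\asymp n^{-\alpha_1}$. ∎

### 7.2. A lower bound from potentials

A *potential* is a finitely supported function $V:\mathbb R\to[0,1]$. Its *energy* is

$$\mathcal E(V)=\sum_{\ell=1}^Mw_\ell\sum_{y\in[-h,\,L-c_\ell+h]}\{V(y+c_\ell)-V(y)\}^2 .$$

The sum runs over the edges with both ends in $[-h,L+h]$.

**Lemma 5.** *Let $h\le L/2$. Let $V_1,\dots,V_J$ be potentials with disjoint supports, and suppose that the points in the union of the supports are at least $2h$ apart. If $\mathcal E(V_i)\lesssim h^{-2s-2}$ uniformly in $i$, then*

$$R_n\gtrsim h^{s+1}\sum_{i=1}^J\sum_{y\in T}V_i(y).$$

*Proof.* For a small constant $a>0$, put

$$F_i(x)=ah^{s+1}\sum_yV_i(y)\varphi\Big(\frac{x-y}h\Big),\qquad f_\zeta=\sum_i\zeta_iF_i',\quad\zeta\in\{0,1\}^J .$$

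The bumps do not overlap, so $\|f_\zeta\|_\infty\lesssim ah^s$ and $\|f_\zeta^{(q)}\|_\infty\lesssim ah^{s-q}$. Hence $\omega_q(f_\zeta,t)_{\pi_0}\lesssim ah^s\min\{1,(t/h)^q\}$, and $f_\zeta\in\mathcal F$ for small $a$.

Changing $\zeta_i$ changes the drift on $T_\ell$ by plus or minus

$$v(t)=\frac{ah^{s+1}}{c_\ell}\sum_{y\in[-h,\,L-c_\ell+h]}\{V_i(y+c_\ell)-V_i(y)\}\,\varphi\Big(\frac{t-y}h\Big).$$

At most two terms are non-zero at any $t$. By (10) and the independence of the channels, the total divergence is $\lesssim a^2h^{2s+2}\mathcal E(V_i)$. This is at most $1/2$ for small $a$.

Assouad's lemma for the $L^1(T)$ loss now gives $R_n\gtrsim\sum_i\|F_i'\|_{L^1(T)}$. A bump centred at $y\in T$ has its left or right half in $T$, so it contributes at least $ah^{s+1}\varphi(0)V_i(y)$. ∎

### 7.3. Proof of Theorem 1

**Upper bound.** Let $\ell_*<\infty$ and $0<\epsilon<1/2$. Call $\gamma$ *$k$-available* on an interval $I$ if one fixed walk, with steps of types at most $k$ and total displacement $\gamma$, stays in $T$ from every starting point in $I$. For smooth $U$ supported in $I$, we can then telescope along the walk and apply (9). This gives an unbiased estimator of

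$$\int f\,\nabla_\gamma U\quad\text{with variance}\quad\lesssim\frac{\|U\|^2_{(h)}}{h\,w_k}. \tag{11}$$

All walks in this proof are chosen independently of $n$.

*Step 1: small translations.* Put $\delta=L-\max\{L_{\ell_*},c_1,\dots,c_M\}>0$. For $k\ge\ell_*$, run the algorithm on the first $k$ widths until $\theta_j<\delta/3$. Lemma 2 gives $\delta+c_\ell^{(j)}\le L-S_j$ for all $\ell\le k$. From any point of $[0,\delta]$ we can therefore move up by $c_\ell^{(j)}$ in the reduced graph, and then repeatedly down by $\theta_j$. So the $k$ numbers

$$\theta_j\qquad\text{and}\qquad c_\ell^{(j)}\bmod\theta_j\quad(\ell\ne\iota_j)$$

are $k$-available on $[0,\delta]$. They are rationally independent and lie in $(0,\delta/3)$.

Choose $\gamma_0,\gamma_1$ from this list for $k=\ell_*$, and put $w'=w_{\ell_*}$. If $M\ge3$, choose $\gamma_2$, rationally independent of $\gamma_0,\gamma_1$, from the list for $k=\max\{\ell_*,3\}$, and put $w''=w_k\le w'$. If $M=2$, omit all terms involving $\gamma_2$ or $w''$ below.

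*Step 2: transport to $[0,\delta/3]$.* Take $k=\ell_*$ and $j$ as in Step 1. By Lemma 1, $T$ is covered by the finitely many non-empty intervals

$$y+\big([i\theta_j,(i+1)\theta_j]\cap[0,L-S_j]\big),\qquad y\in P_j,\ i\ge0 .$$

On such an interval, $-y-i\theta_j$ is $\ell_*$-available: follow the path from $y$ to $0$ in $P_j$, and then $i$ edges of the reduced graph. This translation moves the interval into $[0,\delta/3]$.

The points whose $h$-neighbourhood lies in one of these intervals form an $h$-net. By (11), at the cost of a variance $\lesssim h^{-2}/w'$, estimating $b_y-b_{y_0}$ on this net reduces to estimating $\int fU$, where $U=\varphi_{h,x}-\varphi_{h,x_0}$ is supported in $[0,\delta/3]$.

*Step 3: decomposition of $U$.* Write $U^\circ=\sum_{i\in\mathbb Z}U(\cdot+i\gamma_0)$ for the periodisation. Its Fourier coefficients satisfy $u_0=0$ and $|u_m|\lesssim(1+h|m|)^{-3}$. Put $\xi_i=\gamma_i/\gamma_0$ and $z_{i,m}=e^{-2\pi\mathrm im\xi_i}-1$. Let $Z_1$ and $Z_2$ be the $\gamma_0$-periodic functions with mean zero and Fourier coefficients

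$$\frac{w'\,\overline{z_{1,m}}\,u_m}{w'|z_{1,m}|^2+w''|z_{2,m}|^2},\qquad\frac{w''\,\overline{z_{2,m}}\,u_m}{w'|z_{1,m}|^2+w''|z_{2,m}|^2},\qquad m\ne0 .$$

They are real, they are smooth by (6), and $U^\circ=\nabla_{\gamma_1}Z_1+\nabla_{\gamma_2}Z_2$.

Fix a smooth $\chi$ supported in $[0,2\gamma_0]$ with $\chi^\circ=1$, and put $U_i=\chi Z_i$ for $i=1,2$. The remainder $\rho=U-\nabla_{\gamma_1}U_1-\nabla_{\gamma_2}U_2$ is supported in $[0,\delta]$ and satisfies $\rho^\circ=0$. Therefore $U_0=-\sum_{i\ge0}\rho(\cdot-i\gamma_0)$ is also supported in $[0,\delta]$, and

$$U=\nabla_{\gamma_0}U_0+\nabla_{\gamma_1}U_1+\nabla_{\gamma_2}U_2,\qquad\|U_0\|_{(h)}\lesssim\|U\|_{(h)}+\|U_1\|_{(h)}+\|U_2\|_{(h)} .$$

Apply (11) to the three terms. Using $w''\le w'$ and $|z_{i,m}|\ge4\|m\xi_i\|$, we obtain

$$\operatorname{Var}\widehat d_y\lesssim\frac1{h^2w'}+\frac1h\sum_{m\ge1}\frac{(1+hm)^{-4}}{w'\|m\xi_1\|^2+w''\|m\xi_2\|^2}. \tag{12}$$

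*Step 4: small denominators.* For $N\ge2$ we claim that

$$\sum_{m\le N}\frac1{\|m\xi_1\|^2}\lesssim N^{2+2\epsilon},\qquad\sum_{m\le N}\frac1{\|m\xi_1\|\,\|m\xi_2\|}\lesssim N^{1+2\epsilon}. \tag{13}$$

By (6), the points $m\xi_1$, $0\le m\le N$, are $\gtrsim N^{-1-\epsilon}$ apart modulo $1$. This proves the first bound.

For the second, (6) shows that an axis-parallel rectangle, whose area is a small multiple of $N^{-1-\epsilon}$, contains at most one of the points $(m\xi_1,m\xi_2)$ modulo $1$. Group the $m$ according to $\|m\xi_i\|\in(2^{-k_i-1},2^{-k_i}]$, $i=1,2$. A group is empty unless $2^{k_1+k_2}\lesssim N^{1+\epsilon}$, and then it has $\lesssim N^{1+\epsilon}2^{-k_1-k_2}$ members. There are thus $O(\log^2N)$ groups, each contributing $\lesssim N^{1+\epsilon}$.

The denominator in (12) is at least $w'\|m\xi_1\|^2$, and also at least $\sqrt{w'w''}\,\|m\xi_1\|\|m\xi_2\|$. Summing over dyadic ranges of $m$ with (13) gives

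$$\operatorname{Var}\widehat d_y\lesssim h^{-2-2\epsilon}\min\Big\{\frac1{hw'},\ \frac1{\sqrt{w'w''}}\Big\}.$$

For $h=n^{-\tau_*}$ the right side is at most $h^{2s-2\epsilon}$. Also $n^{-\alpha_1/2}\le h^s$. Lemma 4 gives $R_n\lesssim h^{s-\epsilon}$.

**Lower bound.**

*Step 1: finite orbits.* Suppose that the first $k$ widths leave a finite orbit $O$ in $T$. Choose $\delta<\min\{1,L/2\}$ so small that distinct points of $O$ are more than $4\delta$ apart, and every point $y\pm c_\ell\notin O$, with $y\in O$ and $\ell\le k$, is more than $2\delta$ from $T$.

For $h\le\delta$ use the potentials $\mathbf 1_{O+x}$, $x\in2h\mathbb Z\cap[-\delta,\delta]$. They satisfy the separation condition of Lemma 5, and $\gtrsim1/h$ of their supports meet $T$. Edges of types at most $k$ carry no energy.

If $k=M$, the energy is zero, and Lemma 5 with $h=\delta$ gives $R_n\gtrsim1$. If $k<M$, the energy is $\lesssim w_{k+1}$, and $h=n^{-\tau(\alpha_{k+1},1)}$ gives $R_n\gtrsim h^s$. By Lemma 1 we may take $k=M$ when $\ell_*=\infty$, and $k=\ell_*-1$ when $3\le\ell_*\le M$. This settles both cases.

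*Step 2: the case $\ell_*=2$.* Put $h=n^{-\tau_*}$, $N=h^{\epsilon-1}$ and $K=\min\{N,(w_2/w_3)^{1/2}\}\ge1$. If $M=2$, read $w_3=0$ and $K=N$. For $1\le i\le N/K$ and integers $m,m'$, define

$$V_i(m'c_1+mc_2)=h^\epsilon\big(1-|m/K-2i|\big)_+\qquad\text{if }m'c_1+mc_2\in[-1,L+1],$$

and put $V_i=0$ elsewhere. The supports are disjoint and involve only $0<m<3N$. By (6), their points are $\gtrsim N^{-1-\epsilon}=h^{1-\epsilon^2}$ apart, which exceeds $2h$ for large $n$.

Each support has $O(K)$ points. The increments of $V_i$ vanish on the type-1 edges counted in the energy. They are at most $h^\epsilon/K$ on edges of type 2, and at most $h^\epsilon$ on the other edges. Hence

$$\mathcal E(V_i)\lesssim h^{2\epsilon}\Big(\frac{w_2}K+w_3K\Big)\lesssim hw_2+\sqrt{w_2w_3}\le2h^{-2s-2},$$

where the last step uses the definition of $\tau_*$. Every $m$ gives a point in $[0,c_1)\subset T$, so $\sum_i\sum_{y\in T}V_i(y)\gtrsim h^\epsilon N$. Lemma 5 yields $R_n\gtrsim h^{s+2\epsilon}$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

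### 7.4. Proof of Theorem 2

Suppose that $|j-j_n|$ is bounded and $h\asymp\theta_j$. By Lemma 3 and the definition of $j_n$,

$$w_M\asymp D_j\,h^{-2s-2}. \tag{14}$$

In particular $nh\to\infty$ and $n^{-\alpha_1/2}\lesssim h^s$.

**Upper bound.** Take $j=j_n$, $h=\theta_j/2$, $\mathcal N=h+P_j$ and $y_0=h$. By Lemmas 1 and 3, $\mathcal N$ is an $h$-net, and the bumps $\varphi_{h,y}$, $y\in\mathcal N$, do not overlap.

Follow the path from $y_0$ to $y$ in the tree $\mathcal N$. Let $U_\ell$ be the sum of the bumps at the lower ends of its type-$\ell$ edges, with sign $+$ for an upward step and $-$ for a downward step. Then $U_\ell$ is supported in $T_\ell$, and $\sum_\ell\nabla_{c_\ell}U_\ell=\varphi_{h,y}-\varphi_{h,y_0}$.

The path has $\lesssim D_j$ edges, all distinct, so $\|U_\ell\|_{(h)}^2\lesssim D_j/h$. By (9) and (14),

$$\operatorname{Var}\widehat d_y\lesssim\frac{D_j}{h^2w_M}\asymp h^{2s}.$$

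Lemma 4 gives $R_n\lesssim h^s$.

**Lower bound.** We find a large part of a tree that is attached to the rest of its orbit only through a long path.

*Step 1: a long path.* Let $\operatorname{dist}_M$ count the type-$M$ edges on paths in the nested trees $P_0\subset P_1\subset\cdots$. Put

$$r_j=\max_{y\in P_j}\operatorname{dist}_M(0,y),\qquad e_j=\max_{y\in P_{j+1}}\operatorname{dist}_M(y,P_j).$$

Then $r_{j+1}\le r_j+e_j$. By Lemma 3, $r_j\asymp D_j$ for large $j$, and so $r_{j+g'}\ge2r_j$ for a fixed $g'$. Consequently some $j\in[j_n,j_n+g')$ has $e_j\gtrsim D_j$. Fix this $j$, and a point $y_*\in P_{j+1}$ attaining $e_j$.

*Step 2: placing the tree in $T$.* Put $\Lambda=L-S_j$. Since $\iota_{j+1}\ne\iota_j$, the two smallest coordinates of $c^{(j)}$ are $\theta_j$ and $\theta_j+\theta_{j+1}<2\theta_j$. By Lemma 3, and because $M\ge3$,

$$\theta_j+(\theta_j+\theta_{j+1})-\Lambda=\sum_{i\ge j}\theta_i\mathbf 1\{\iota_i\notin\{\iota_j,\iota_{j+1}\}\}\ge\theta_{j+g}.$$

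Let $h=\theta_{j+g}/4$, and let $x'$ be the midpoint of $(\Lambda-\theta_j,\ \theta_j+\theta_{j+1})$. Using $\Lambda\ge2\theta_j$, we have

$$\theta_j<x'<\Lambda,\qquad x'+h<\theta_j+\theta_{j+1},\qquad\Lambda+h-x'<\theta_j. \tag{15}$$

Put $x=x'-\theta_j$, $X=x+P_j$ and $X'=x'+P_j$. Then $X\cup X'=x+P_{j+1}$ is a tree contained in $T$.

We claim that every edge in $[-h,L+h]$ with one end in $X'$ has its other end in $X\cup X'$. Such an edge lies in $[-h,x'+S_j]$ or in $[x',L+h]$. We apply Lemma 1, after translation, to each of these intervals.

- The first reduces to $[-h,x']$. By (15), the orbit of $x'$ in the reduced graph is $\{x,x'\}$. So $X\cup X'$ is a whole orbit in the first interval.
- The second reduces to $[x',\Lambda+h]$, which by (15) has no edges. So $X'$ is a whole orbit in the second interval.

This proves the claim.

*Step 3: the potential.* Mark the $e_j$ edges of type $M$ on the path from $y_*$ to $P_j$. For $y\in P_{j+1}$, let $V(x+y)$ be the fraction of marked edges that separate $y$ from $P_j$. Put $V=0$ elsewhere.

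The support of $V$ lies in $X'\setminus X$, so its points are more than $2h$ apart. By Step 2, the only edges that carry energy are the translates of the marked ones. On each of these, $V$ changes by $1/e_j$. Hence, by (14),

$$\mathcal E(V)=w_M/e_j\lesssim h^{-2s-2}.$$

For any $m\le j$, the point $y_*$ lies in a translate of $P_{j-m}$ contained in $P_{j+1}$. By Lemma 3, a large fixed $m$ makes the diameter of this translate at most $e_j/2$, while it still has $\gtrsim1/h$ points. At each such point $y$ we have $V(x+y)\ge1/2$. Lemma 5 with $J=1$ gives $R_n\gtrsim h^s\asymp\theta_{j_n}^s$. ∎

### 7.5. Proof of Theorem 3

**Part 1.** List the widths in increasing order, which affects neither $\theta_j$ nor $D_j$. The largest is $1$. One step of the algorithm sends $(c_1,\dots,c_M)$ to $\beta_M^{-1}(c_M,c_1,\dots,c_{M-1})$. So the pivots cycle through $1,\dots,M$, we have $\theta_j=\beta_M^{-j-1}$, and $L_M=1/(\beta_M-1)$. By (5),

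$$|Q_{j+M+1}|=2|Q_{j+1}|+|Q_j|.$$

These lengths are positive for $j\ge1$, so induction gives $D_j\asymp|Q_j|\asymp\lambda_M^j\asymp\theta_j^{-2(\nu_M-1)}$. Theorem 2 now gives the rate.

The number $\beta_3$ is a cubic unit. The number $\lambda_3$ has degree four, by Eisenstein's criterion applied to $(x+1)^4-2(x+1)-1$. If $\lambda_3^a=\beta_3^b$ for positive integers $a,b$, this number lies in two fields of coprime degrees and so is rational. That is impossible for a unit greater than $1$. Thus $\log\lambda_3/\log\beta_3$ is irrational, and by the Gelfond–Schneider theorem it is transcendental.

**Part 2.** Put $\kappa=2(\nu-1)\in(0,1)$. By Theorem 2 and Lemma 3, it suffices to find a well-mixed sequence, with $M\ge3$, such that $\log D_j/\log(1/\theta_j)\to\kappa$.

Let $\mathsf A_\ell$ be the matrix that adds coordinate $\ell$ to all the others, so that $c^{(j)}=\mathsf A_{\iota_j}c^{(j+1)}$. Let $\mathsf B_\ell$ act on $(d_0,\dots,d_M)$ by $(d_0,d_\ell)\mapsto(d_\ell,2d_\ell+d_0)$, fixing the other coordinates. By (5), $\mathsf B_{\iota_j}$ updates the vector $(|Q_j|,|W_{j,1}|,\dots,|W_{j,M}|)$.

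For a word $u=u_1\cdots u_k$, put $\mathsf A_u=\mathsf A_{u_1}\cdots\mathsf A_{u_k}$ and $\mathsf B_u=\mathsf B_{u_k}\cdots\mathsf B_{u_1}$. Let $a(u)$ and $b(u)$ be the logarithms of their spectral radii. These matrices are non-negative, and by Lemma 3 they act on vectors whose coordinates are comparable. So if $u$ occupies positions $j,\dots,j'-1$ of a well-mixed sequence, with $j\ge1$, then

$$\theta_j/\theta_{j'}\asymp\|\mathsf A_u\|,\qquad D_{j'}/D_j\asymp\|\mathsf B_u\|, \tag{16}$$

with constants independent of $j$ and $j'$.

As $M\to\infty$, we have $\lambda_M\to1$ and $\beta_M\to2$. By Part 1 and (16), we can fix $M\ge3$ so that $u=12\cdots M$ has $b(u)/a(u)<\kappa$.

Next take $v=(12)^m3\cdots M$, and put $\psi=(3+\sqrt5)/2$. The matrix $\mathsf A_{12}$ has eigenvalues $\psi,\psi^{-1},1,\dots,1$. Hence $a(v)\le m\log\psi+O(1)$. On coordinates $0,1,2$, the matrix $\mathsf B_{12}$ acts as

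$$\begin{pmatrix}0&0&1\\1&2&0\\0&1&2\end{pmatrix}.$$

This matrix is primitive, with characteristic polynomial $(x-1)(x^2-3x+1)$. Since $\mathsf B_3,\dots,\mathsf B_M$ fix coordinate $1$, the corresponding diagonal entry of $\mathsf B_v$ is $\gtrsim\psi^m$. Hence $b(v)\ge m\log\psi-O(1)$, and we can fix $m$ so that $b(v)/a(v)>\kappa$.

Choose $t>0$ with $b(u)+tb(v)=\kappa\{a(u)+ta(v)\}$. Concatenate the blocks $u^kv^{\lfloor tk\rfloor}$, $k=1,2,\dots$. The resulting sequence is well mixed. By (16) and the spectral radius formula, at the end of the $k$th block

$$\log(1/\theta_j)=\tfrac12k^2\{a(u)+ta(v)\}+o(k^2),\qquad\log D_j=\tfrac12k^2\{b(u)+tb(v)\}+o(k^2).$$

Both quantities are monotone in $j$, so their ratio tends to $\kappa$ along all $j$. ∎

## Appendix A. Subtractive Algorithm Proofs

*Proof of Lemma 1.* Consider one step, with $\theta=\theta_0$, $L'=L-\theta\ge0$, $G=G(L,c)$ and $G'=G(L',c^{(1)})$. Edges of the pivot type in $G'$ are edges of $G$. Any other edge $\{x,x+c_\ell-\theta\}$ of $G'$ is realised in $G$ by passing through $x+c_\ell$. So for an orbit $O$ of $G'$, the set $O+\{0,\theta\}$ is connected in $G$.

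Conversely, define $\Pi$ on $[0,L']\cup[\theta,L]$ by $\Pi(x)=x$ for $x\le L'$ and $\Pi(x)=x-\theta$ otherwise. Then $\Pi^{-1}(O)=O+\{0,\theta\}$. An edge $\{x,x+c_\ell\}$ of $G$ has both ends in the domain of $\Pi$, and $\Pi(x)=x$. Each of $x$ and $\Pi(x+c_\ell)$ is equal to $x+c_\ell-\theta$ or adjacent to it in $G'$. So no edge of $G$ leaves $\Pi^{-1}(O)$. Distinct orbits have disjoint preimages, and part 1 follows by induction.

Now let $O$ be finite. For each non-pivot type, the edges of $O$ and of $\Pi^{-1}(O)$ have the same lower ends. The additional edges of the pivot type in $\Pi^{-1}(O)$ correspond, through their upper ends, to the additional vertices. Thus the number of edges minus the number of vertices is the same for both orbits. For $L=S_j$, the orbit $P_j$ reduces to a single vertex, so it is a tree.

Suppose that two points of $P_j$ differ by $d\in(0,\theta_j)$, and take $L=S_j+d$. The reduced graph has no edges, so $P_j$ and $d+P_j$ are distinct orbits. But they intersect. This contradiction proves part 2.

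If $L<L(c)$, take the first $j$ with $L<S_j+2\theta_j$. Then $L\ge S_j$, and the midpoint of $[0,L-S_j]$ is isolated in the reduced graph. It gives a finite orbit. If $L\ge L(c)$, then $[0,L-S_j]=\{0,\theta_j\}+[0,L-S_{j+1}]$ for all $j$, which gives the covering. Every orbit then contains a translate of every $P_j$, and $|P_j|>j$. ∎

*Proof of Lemma 2.* Use induction on $j$. For $\ell\ne\iota_j$, neither $W_{j,\ell}$ nor $S_j+c_\ell^{(j)}$ changes at step $j$. The walk $Q_{j+1}=W_{j,\iota_j}$ ends at $S_j+\theta_j=S_{j+1}$. The three parts of $W_{j+1,\iota_j}$ go from $0$ to $S_{j+1}$, back to $\theta_j$, and on to $S_{j+1}+\theta_j$, and each stays between its own endpoints. The final point is $S_{j+1}+c^{(j+1)}_{\iota_j}=S_j+2\theta_j\le L(c)$. ∎

*Proof of Lemma 3.* Use the matrices $\mathsf A_\ell$ of Section 7.5. Each dominates the identity entrywise, and its $\ell$th column consists of ones. Hence, along a well-mixed sequence, every product of $g$ consecutive matrices has all its entries in $[1,2^g]$.

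The closed cones $\mathsf A_{\iota_0}\cdots\mathsf A_{\iota_{j-1}}[0,\infty)^M$ are nested, so they share a non-zero vector $c$. Its successive preimages $c^{(j)}$ are non-negative and non-zero, and therefore strictly positive by the previous paragraph. So $\iota_j$ is the unique pivot of $c^{(j)}$, which proves existence.

*Parts 1 and 2.* Every coordinate of $c^{(j)}$ is comparable to the sum of the coordinates of $c^{(j+g)}$. So the coordinates of $c^{(j)}$ are all $\asymp\theta_j\asymp\theta_{j+g}$, and monotonicity gives $\theta_{j+1}\asymp\theta_j$. In particular $c^{(j)}\to0$. Adding up all later subtractions gives the formula for $c_\ell^{(j)}$. Summing it over $\ell$ gives $\sum_\ell c_\ell^{(j)}=(M-1)\sum_{i\ge j}\theta_i$.

Moreover $\theta_j=c^{(j+1)}_{\iota_j}\le\sum_{i>j}\theta_i$, so $L_M=\sum_j\theta_j$. The bounds on $L_M-S_j$ follow. The covering in Lemma 1 then gives $|P_j|\ge L_M/(L_M-S_j)\gtrsim1/\theta_j$.

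*Part 3.* By (5), $|Q_j|\le D_j$, and $|W_{j,\ell}|$ at least doubles whenever $\ell$ is the pivot. This gives the inequalities for $D_j$.

Fix $j$ and $\ell$. For $t\ge j$, let $\Sigma_t$ be the set of $\ell'$ such that $W_{t,\ell'}$ contains $W_{j,\ell}$ or its inverse as a subwalk. These sets are non-empty and non-decreasing in $t$. By (5), if $\iota_t\in\Sigma_t$ then $\iota_{t+1}\in\Sigma_{t+2}$. Among any $2g$ consecutive pivots, a member of a given non-empty proper subset is somewhere followed by a non-member. So $\Sigma_t$ gains an element every $2g$ steps until it is full.

With $g_1=2gM$, it follows that each of the $M+1$ walks at time $j+g_1$ contains every $W_{j,\ell}$ or its inverse. Each therefore has length at least $D_j\ge3^{-g_1}D_{j+g_1}$. For $1\le j\le g_1$, all lengths lie between $1$ and $3^{g_1}$.

*Part 4.* By induction, $W_{j,\ell}$ begins and ends with the step $+c_\ell$. For $j\ge1$, the walk $Q_j$ begins and ends with a step of type $\iota_{j-1}\ne\iota_j$. Hence no walk in (5) ever immediately retraces a step. By Lemma 2, $Q_j$ stays in the tree $P_j$, so it is the path from $0$ to $S_j$.

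Every walk at time $g_1$ contains steps of all types, and later walks are concatenations of these walks and their inverses. So for $j\ge g_1$, each type makes up at least a fraction $1/D_{g_1}$ of $Q_j$.

Finally, $Q_{j+1}Q_j^{-1}$ joins $0$ to $\theta_j$ within $P_{j+1}$ in at most $2D_j$ steps. Since $P_{j+1}=P_j\cup(\theta_j+P_j)$, the largest distance from $0$ grows by at most $2D_j$ at step $j$. The diameter of $P_j$ is therefore at most $4\sum_{i<j}D_i\lesssim D_j$. ∎
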